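# Single-Run Derivative Estimation for First-Passage Performances: Variance Bounds Uniform in the Monitoring Frequency Without Boundary Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study derivative estimation for sample performances that require a Markov chain to stay in prescribed regions at $n$ monitoring dates. Likelihood ratio (LR) estimators need no description of the regions, but their variance can grow linearly in $n$. Leibniz divergence estimators need a parameterization of the integration domain. We show that both costs can be avoided. If the run is continued after it first leaves the regions, the LR weight can be replaced by four weights selected by the first and last dates spent outside.

For uniformly elliptic chains in diffusive scale with smooth bounded coefficients, including Euler schemes in any fixed dimension, the resulting single-run estimator is unbiased and costs $O(n)$ operations. All its moments are bounded uniformly in $n$ and in the regions. The regions may be arbitrary Borel sets that change from date to date, provided that they contain a fixed ball around the starting point for a fixed initial time. The parameter may enter the dynamics and may deform the regions smoothly. The result extends to occupation-time payoffs and, under a uniform exit condition, to regenerative cycles. We also prove that the condition at the starting point cannot be dropped, and that estimators using only membership along the path must continue the run.

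**Key words:** stochastic derivative estimation; first passage; likelihood ratio; Leibniz integral rule; conditional Monte Carlo

## 1. Introduction

Sensitivity analysis and optimization of stochastic systems often involve a sample performance that jumps when the state leaves a region. Barrier options, control charts and inventory cycles are standard examples. We consider a Markov chain $Y_0,\dots,Y_n$ in $\mathbb R^d$ whose law depends on a parameter $\theta$ in an open interval $\Theta$. The basic sample performance is

$$\psi=\varphi(Y_n)\prod_{k=1}^n\mathbf 1\{Y_k\in U_k\},\tag{1}$$

and the goal is to estimate the derivative of $\mathbb E(\psi)$ with respect to (w.r.t.) $\theta$. A region that is deformed smoothly by $\theta$ is reduced to a fixed one by a change of variables, or push-out (Rubinstein 1992).

Infinitesimal perturbation analysis (IPA) is generally biased for (1). The LR method and the generalized LR (GLR) method (L'Ecuyer 1990, Peng et al. 2018) multiply $\psi$ by a sum of $n$ scores. When $\theta$ changes a volatility or a correlation, or deforms the regions, each score typically has variance of order one, however short the time step. Frequent monitoring then makes the estimator very noisy (Glasserman 2004, Section 7.3).

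Ren, Fu, and L'Ecuyer (2025) absorb products of indicators into the integration domain and obtain a single-run Leibniz divergence estimator. It requires a problem-specific parameterization of that domain, and in their experiments it deteriorates with longer cycles and smaller input variance. They propose combining Leibniz estimators with conditioning as a direction for research.

Other approaches also use the geometry of the boundary. Conditional Monte Carlo methods compute boundary terms or survival probabilities at each date (Fu and Hu 1997, Alm et al. 2013, Lakshtanov 2026). Malliavin weights have bounded variance for payoffs that depend on a fixed number of dates (Fournié et al. 1999, Gobet and Munos 2005). They have been extended to one-dimensional and coordinatewise barriers (Gobet and Kohatsu-Higa 2003, Bernis et al. 2003, Frikha et al. 2019). Derivatives w.r.t. the starting point can be localized away from the boundary (Thalmaier 1997), but a parameter that acts along the whole path cannot be treated in this way. For moving smooth domains, Costantini et al. (2006) express the derivative through the gradient of the unknown value function on the boundary. The recent preprint arXiv:2612.19477 derives integration-by-parts formulas with boundary-contact terms under geometric conditions on the domain.

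In this paper, we show that neither a description of the boundary nor growth of the variance with $n$ is necessary. Call $k$ a *violation* if $Y_k\notin U_k$, and let $F$ and $L$ be the first and last violations of the full run. Let $M_{ij}$ be a GLR weight for the transition from date $i$ directly to date $j$. Our estimator for (1) is

$$H=\varphi(Y_n)\,\big(M_{0n}-M_{0L}-M_{Fn}+M_{FL}\big),\tag{2}$$

where the last three terms are omitted if there is no violation. The main contributions are as follows.

- **We give a general identity for conditioning the LR weight.** It holds for every Markov chain to which the LR method applies, and (2) is a special case (Theorem 1).
- **We bound all moments uniformly in the number of dates and in the regions.** The bound holds for smooth uniformly elliptic chains in diffusive scale, and for all Borel regions that contain a fixed space-time neighborhood of the starting point (Theorem 2). The regions enter the estimator only through $n$ membership tests. To our knowledge, no earlier estimator has this property for parameters that enter the diffusion coefficient or deform the regions. Theorem 3 extends the bound to regenerative cycles under a uniform exit condition.
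- **We prove lower bounds for the Gaussian random walk.** An unbiased estimator that uses only membership along the path and stops at the first violation has worst-case variance at least $n/8$. Without the condition at the starting point, the optimal worst-case second moment has order $(\log\log n)^2$, and (2) attains it.

Several ingredients are classical. Conditioning a score to reduce its variance appears in McLeish and Rollans (1992). Last-exit decompositions are basic in potential theory (Chung 1973), and varying a rough domain through a deformation of the whole space goes back to Schiffer (1946). For fixed dates, our weights are the usual Malliavin weights. The new points are their combination in (2) and the estimate at the random pair $(F,L)$.

Section 2 presents the identity and two examples. Section 3 constructs the estimator and states the main theorem, which is proved in Section 4. Section 5 treats regenerative cycles. Section 6 compares the estimator with GLR and gives the lower bounds. Section 7 concludes.

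## 2. A Deletion Identity with Motivating Examples

Let $Y_0,\dots,Y_n$ be a Markov chain with $Y_0$ constant. Let $\ell_k=\ell_k(Y_{k-1},Y_k)$ be the derivative w.r.t. $\theta$ of the logarithm of the $k$th transition density, assumed integrable. Put $\Lambda_{ij}=\ell_{i+1}+\dots+\ell_j$. The LR formula is

$$\frac{d}{d\theta}\mathbb E(\psi)=\mathbb E(\psi\,\Lambda_{0n}).\tag{3}$$

For $i<j$, a *span weight* is an integrable function $M_{ij}$ of $Y_i,\dots,Y_j$ such that

$$\mathbb E(M_{ij}\mid Y_i,Y_j)=\mathbb E(\Lambda_{ij}\mid Y_i,Y_j).$$

We set $M_{ij}=0$ whenever $i\ge j$. Let $\mathcal G_{ij}$ be the $\sigma$-field generated by the $Y_k$ with $k\le i$ or $k\ge j$.

**Theorem 1.** *Suppose that (3) holds. For $0\le i<j\le n$, let $\psi^{ij}$ be bounded and $\mathcal G_{ij}$-measurable, with $\psi^{k-1,k}=\psi$ for all $k$. Set $\psi^{ij}=0$ if $i=-1$ or $j=n+1$, and define*

$$D_{ij}=\psi^{ij}-\psi^{i-1,j}-\psi^{i,j+1}+\psi^{i-1,j+1}.$$

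*Then, for any span weights,*

$$\frac{d}{d\theta}\mathbb E(\psi)=\mathbb E(H),\qquad H=\sum_{0\le i<j\le n}D_{ij}M_{ij}.\tag{4}$$

*Proof.* For each $k$, the sum of $D_{ij}$ over $0\le i<k\le j\le n$ telescopes to $\psi^{k-1,k}=\psi$. Hence $\psi\Lambda_{0n}=\sum_{i<j}D_{ij}\Lambda_{ij}$. Each $D_{ij}$ is $\mathcal G_{ij}$-measurable. By the Markov property,

$$\mathbb E(\Lambda_{ij}-M_{ij}\mid\mathcal G_{ij})=\mathbb E(\Lambda_{ij}-M_{ij}\mid Y_i,Y_j)=0.$$

We may therefore replace $\Lambda_{ij}$ by $M_{ij}$ in each expectation. $\square$

The natural choice of $\psi^{ij}$ is the performance computed after deleting the dates strictly between $i$ and $j$.

**Example 1.** Consider (1) with $\varphi$ bounded. Set $F=\infty$ and $L=-\infty$ if there is no violation. Deletion gives

$$\psi^{ij}=\varphi(Y_n)\,\mathbf 1\{0\le i<F\}\,\mathbf 1\{L<j\le n\}.$$

Thus $D_{ij}=\varphi(Y_n)(\mathbf 1\{i=0\}-\mathbf 1\{i=F\})(\mathbf 1\{j=n\}-\mathbf 1\{j=L\})$, and (4) becomes (2).

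To interpret the formula, note that on a run with a violation, $[0,L]$ and $[F,n]$ cover the horizon and overlap in $[F,L]$. Each of these three intervals can be identified without looking at the path inside it, so its score can be conditioned on its endpoints. $\square$

**Example 2.** Let $Y_k$ be a driftless Brownian motion with nonsingular covariance $\Sigma(\theta)$, observed at $t_k=k/n$. The score of the transition from $i$ to $j$ is a span weight:

$$M_{ij}=\frac{(Y_j-Y_i)^T\Sigma^{-1}\Sigma'\Sigma^{-1}(Y_j-Y_i)}{2(t_j-t_i)}-\frac12\operatorname{tr}(\Sigma^{-1}\Sigma').$$

Volatility and correlation sensitivities for any barrier are then computed from $Y_0$, $Y_F$, $Y_L$, $Y_n$ and their dates. $\square$

In Example 2, each fixed $M_{ij}$ has bounded moments, but the largest of them has order $\log n$. The dates $F$ and $L$ depend on the path, and $L$ is not a stopping time. The main task is to show that the regions cannot systematically select large weights.

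## 3. First-Passage Performances of Elliptic Chains

Let $\Delta=1/n$ and $t_k=k\Delta$. Let $X_1,X_2,\dots$ be independent standard normal vectors in $\mathbb R^d$. The state evolves as

$$S_0=s_0(\theta),\qquad S_k=S_{k-1}+\Delta\,b_k(S_{k-1},\theta)+\sqrt\Delta\,\sigma_k(S_{k-1},X_k,\theta).\tag{5}$$

For $k\ge1$, put $Y_k=g(t_k,S_k,\theta)$, and let $Y_0$ be any constant. We consider the following extension of (1):

$$\psi=\varphi\Big(\Delta\sum_{k=1}^n r_k(Y_k),\,Y_n\Big)\prod_{k=1}^n\mathbf 1\{Y_k\in U_k\}.\tag{6}$$

**Assumption 1.** The functions $s_0,b_k,\sigma_k,g$ are infinitely differentiable, and the following bounds are uniform in $n$, $k$ and $\theta$.

(a) The functions $s_0$, $s_0'$, $b_k$ and each partial derivative of $b_k$ are bounded. The function $\sigma_k(s,x,\theta)$ and each of its partial derivatives are bounded by a constant times $1+|x|$.

(b) $\mathbb E(\sigma_k(s,X_1,\theta))=0$, and the Jacobian $\partial_x\sigma_k$ and its inverse are bounded.

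(c) Each $g(t,\cdot,\theta)$ is a diffeomorphism of $\mathbb R^d$. The velocity $V=-(\partial_sg)^{-1}\partial_\theta g$ and each of its partial derivatives in $(t,s)$ are bounded.

Euler schemes of uniformly elliptic diffusions correspond to $\sigma_k$ linear in $x$. Nonlinear $\sigma_k$ allows non-Gaussian increments whose shape and dependence structure vary with the state and the parameter. No regularity in $k$ is required, so an exogenous regime process with a parameter-free law can be included by conditioning on it.

**Assumption 2.** The sets $U_k$ and the functions $r_k$ and $\varphi$ are Borel, and $|r_k|\le1$. The function $\varphi(a,y)$ is twice continuously differentiable in $a$, with $|\varphi|,|\partial_a\varphi|,|\partial_a^2\varphi|\le1$.

The functions $r_k$ may be indicators, so (6) includes smooth functions of occupation times. Let $K_k=\{s:g(t_k,s,\theta)\notin U_k\}$ be the violation set in the original coordinates.

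**Assumption 3.** There is $\eta>0$ such that $K_k$ does not meet the ball $\{|s-s_0(\theta)|\le\eta\}$ when $t_k\le\eta$.

This is the only geometric condition. We construct the estimator in three steps.

**Step 1: Apply the divergence theorem on each span.** Fix $i<j$ and hold $Y_i$ fixed. Regard $S_j$ as a function of $\theta$ and $x=(X_{i+1},\dots,X_j)$, and let $\nabla$ denote differentiation in $x$.

Let $\dot S_k$ be the IPA derivative obtained by differentiating (5) in $\theta$. It starts from $\dot S_i=V(t_i,S_i)$ if $i\ge1$, and from $\dot S_0=s_0'$ if $i=0$. With $\delta(\nu)=x\cdot\nu-\operatorname{div}\nu$, define

$$R=\dot S_j-V(t_j,S_j),\quad \Gamma=\nabla S_j(\nabla S_j)^T,\quad \nu=(\nabla S_j)^T\Gamma^{-1}R,\quad M_{ij}=\delta(\nu).\tag{7}$$

The contribution of $X_j$ alone shows that $\Gamma\succeq c\Delta I$ for a constant $c>0$. In Example 2, formula (7) gives the weights displayed there.

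**Lemma 1.** *Under Assumption 1, formula (3) holds for every bounded Borel function of $Y_1,\dots,Y_n$, and (7) defines span weights.*

*Proof.* By Hadamard's global inverse theorem, $\sigma_k(s,\cdot,\theta)$ is a diffeomorphism. Given $Y_i$, so is $x\mapsto(Y_{i+1},\dots,Y_j)$. Hence $M_{ij}$ is a function of $Y_i,\dots,Y_j$, and $(Y_{i+1},\dots,Y_j)$ has a positive conditional density $q_\theta$ that is smooth in all arguments.

For fixed $n$, both $\nu$ and $M_{ij}$ grow at most polynomially in $x$, uniformly in $S_i$ and $\theta$. We have $\partial_\theta Y_j=(\partial_sg)R=(\nabla Y_j)\nu$. For smooth compactly supported $h$, Gaussian integration by parts therefore gives

$$\partial_\theta\,\mathbb E(h(Y_j)\mid Y_i)=\mathbb E(h(Y_j)M_{ij}\mid Y_i).\tag{8}$$

Taking $j=i+1$ identifies $M_{i,i+1}$ with $\ell_{i+1}$.

It follows that $\int|\partial_\theta q_\theta|=\mathbb E(|\Lambda_{ij}|\mid Y_i)$ is finite and, by dominated convergence, continuous in $\theta$. By Scheffé's lemma, $\theta\mapsto\partial_\theta q_\theta$ is continuous in $L^1$. The LR formula thus holds conditionally on $Y_i$ for all bounded Borel functions. The case $(i,j)=(0,n)$ is (3). Applying the formula to $h(Y_j)$ and comparing with (8) proves the span property. $\square$

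**Step 2: Delete dates.** Define $\psi^{ij}$ by omitting the dates $i<k<j$ from both the sum and the product in (6). This determines $D_{ij}$ and the estimator $H$ in (4). If all $r_k$ vanish, $H$ has the form (2).

**Step 3: Sample one span.** In general, $H$ has $O(n^2)$ terms. For $0\le i<n$ and $1\le j\le n$, put

$$\pi_i=\mathbf 1\{i=0\}+\mathbf 1\{i=F\}+\Delta,\qquad \rho_j=\mathbf 1\{j=n\}+\mathbf 1\{j=L\}+\Delta t_j^{-1/2}.$$

Their sums satisfy $|\pi|\le3$ and $|\rho|\le4$. Given the run, draw $I$ and $J$ independently with probabilities proportional to $\pi$ and $\rho$. Set

$$\widehat H=\frac{|\pi||\rho|}{\pi_I\rho_J}\,D_{IJ}M_{IJ}$$

if $I<J$, and $\widehat H=0$ otherwise. Then $\mathbb E(\widehat H\mid Y)=H$.

**Theorem 2.** *Under Assumptions 1 and 2, both $H$ and $\widehat H$ are unbiased single-run estimators of $\frac{d}{d\theta}\mathbb E(\psi)$. If Assumption 3 also holds, then for every $p\ge2$,*

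$$\mathbb E|H|^p\le\mathbb E|\widehat H|^p\le C,$$

*where $C$ depends only on $p$, $d$, $\eta$ and the bounds in Assumption 1. In particular, $C$ does not depend on $n$, $U_k$, $r_k$ or $\varphi$. For fixed $d$, computing $\widehat H$, or $H$ in the case (2), takes $O(n)$ arithmetic operations, membership tests, and evaluations of the model functions and their derivatives.*

## 4. Moment Bounds and Proof of Theorem 2

Assumption 1 holds throughout this section. The constants $c$, $C$ and $\lambda$ depend only on the quantities listed in Theorem 2. We write $\gamma_t$ for the $N(0,tI)$ density on $\mathbb R^d$. In preparation for Section 5, dates beyond $n$ are allowed.

### 4.1. Weights on Fixed Spans

The first lemma follows the usual Malliavin analysis of Euler schemes (Bally and Talay 1996). We give the argument because we need uniformity over all spans.

**Lemma 2.** *Let $i<j$ and $\tau=t_j-t_i\le1$. Put $\widetilde M=M_{ij}$ if $i\ge1$, and $\widetilde M=\sqrt\tau\,M_{0j}$ if $i=0$. For each $p\ge2$,*

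$$\mathbb E\big((1+|\widetilde M|^p)\,\mathbf 1\{S_j\in dy\}\mid S_i=s\big)\le C\gamma_{\lambda\tau}(y-s)\,dy.\tag{9}$$

*Proof.* Let $\|G\|_{m,p}=\sum_{l\le m}\|\nabla^lG\|_p$, with Hilbert–Schmidt norms on tensors. Meyer's inequality states that

$$\|\delta(\nu)\|_{m,p}\le C_{m,p}\|\nu\|_{m+1,p},\qquad 1<p<\infty,$$

with a constant independent of the dimension of $x$ (Nualart 2006, Proposition 1.5.7).

Call a quantity *regular* if each of its norms $\|\cdot\|_{m,p}$ is bounded uniformly in $n,i,j,s$ and $\theta$. Regularity is preserved by sums, products, $\nabla$ and $\delta$. It is also preserved by inverting a matrix whose inverse is bounded in every $L^p$.

*Increments.* Suppose $G_k$ depends on $X_{i+1},\dots,X_k$ and has mean zero in $X_k$. Split $\nabla^mG_k$ into the entries with no derivative in $X_k$ and the remaining entries. The first parts are Hilbert-valued martingale differences. The second parts are mutually orthogonal for different $k$. The Burkholder and Minkowski inequalities give

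$$\Big\|\nabla^m\sum_kG_k\Big\|_p^2\le C\sum_k\|\nabla^mG_k\|_p^2.$$

Apply this to the noise terms in (5), and Minkowski's inequality to the drift. In the chain rule, the term containing $\nabla^mS_{k-1}$ has a coefficient bounded by $C(1+|X_k|)$, and this bound is independent of the past. The other terms are bounded by polynomials in $|X_k|$ and in derivatives of lower order. Induction on $m$ gives

$$\|\nabla^m(S_j-s)\|_p^2\le C\Delta\sum_{k=i+1}^j\big(1+\|\nabla^m(S_{k-1}-s)\|_p^2\big).$$

By Gronwall's inequality, $N=(S_j-s)/\sqrt\tau$ is regular.

The derivatives of $\sigma_k$ in $s$ and $\theta$ also have mean zero, so the same argument applies to the linearized recursions. It shows that $(\dot S_j-\dot S_i)/\sqrt\tau$ is regular, and that $B_k=\partial S_j/\partial S_k$ satisfies $\|B_k-I\|_p\le C\sqrt{t_j-t_k}$. By Assumption 1(c), $R/\sqrt\tau$ is regular when $i\ge1$, and $R$ is regular when $i=0$.

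*Nondegeneracy.* By Assumption 1(b), $\Gamma\succeq c\Delta\sum_{k=i+1}^jB_kB_k^T$. For $1\le m\le j-i$, its least eigenvalue $\mu$ therefore satisfies

$$\mu\ge c\Delta\Big(\frac m2-\sum_{k=j-m+1}^j|B_k-I|^2\Big).$$

Markov's inequality gives, for every $q\ge1$,

$$\mathbb P(\mu<c\Delta m/4)\le C_q(m\Delta)^q\le C_q\big(m/(j-i)\big)^q.$$

Since $\mu\ge c\Delta$ always, it follows that $\mathbb P(\mu<\epsilon\tau)\le C_q\epsilon^q$ for all $\epsilon>0$. Hence $(\Gamma/\tau)^{-1}$ is regular. As $\nu=(\nabla N)^T(\Gamma/\tau)^{-1}R/\sqrt\tau$, the weight $\widetilde M$ is regular.

*Density.* We may assume that $p$ is even, so that $G=1+\widetilde M^p$ is regular. For each coordinate vector $\mathsf e_a$,

$$\mathbb E\big(G\,\partial_ah(N)\big)=\mathbb E\Big(h(N)\,\delta\big(G(\nabla N)^T(\Gamma/\tau)^{-1}\mathsf e_a\big)\Big).$$

Using this once in each coordinate yields a regular $G'$ with $\mathbb E(G\,\partial_1\cdots\partial_dh(N))=\mathbb E(G'h(N))$. Take $h$ to be an iterated integral of a test function. We find that the measure $\mathbb E(G\mathbf 1\{N\in dz\})$ has density $\pm\mathbb E(G'\mathbf 1\{N\in O_z\})$, where $O_z$ is any orthant with vertex $z$.

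Choosing $O_z$ to point away from the origin bounds this density by $C\,\mathbb P(|N|\ge|z|)^{1/2}$. Each $\sigma_k(s,X_k,\theta)$ is a centered Lipschitz function of a normal vector, and hence is uniformly sub-Gaussian. Iterated conditioning gives $\mathbb P(|N|\ge|z|)\le Ce^{-c|z|^2}$. Rescaling proves (9). $\square$

Under Assumption 3, Lemma 2 implies that for $i<l$ with $t_l-t_i\le1$,

$$\mathbb E\big((1+|M_{il}|^p)\,\mathbf 1\{S_l\in dy\}\big)\le C\,dy\quad\text{on }K_l.\tag{10}$$

Indeed, if $t_i\le1$, apply (9) on $(0,i)$ and on $(i,l)$, omitting the first span when $i=0$. This gives the density bound $Ct_l^{-p/2}\gamma_{\lambda t_l}(y-s_0)$, which is bounded where $t_l>\eta$ or $|y-s_0|>\eta$. If $t_i>1$, then (9) on $(i-n,i)$ shows that $S_i$ has a bounded density, and (9) on $(i,l)$ gives (10).

### 4.2. One-Step Energy Inequalities

Let $P_kw(s)=\mathbb E(w(S_k)\mid S_{k-1}=s)$, and let $Q$ denote convolution with $\gamma_{\lambda\Delta}$. In this subsection and the next, $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and adjoints refer to $L^2(\mathbb R^d)$ with Lebesgue measure.

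Let $A$ be the Fourier multiplier $\Delta+\min\{1,\Delta|\xi|^2\}$, and define the energy $\mathcal E(w)=\langle w,Aw\rangle$.

**Lemma 3.** *Let $T$ be $P_k$, $P_k^*$ or $Q$. Then $|T1-1|\le C\Delta$, and for $v,w\in L^2$,*

$$\|Tw\|^2\le(1+C\Delta)\|w\|^2-c\,\mathcal E(w),\tag{11}$$

$$\|(Q-P_k)w\|^2\le C\mathcal E(w),\qquad|\langle v,(Q-P_k)w\rangle|\le C\sqrt{\mathcal E(v)\mathcal E(w)}.\tag{12}$$

*Proof.* The operator $Q$ has the same form as $P_k$, so its one-step estimates need no separate proof. Let $\kappa(s,\cdot)$ be the density of $\sqrt\Delta\,b_k(s,\theta)+\sigma_k(s,X_1,\theta)$.

By Assumption 1 and the change-of-variables formula, $\kappa(s,z)\ge ce^{-C|z|^2}$. Moreover, $\kappa$ and its first two derivatives in $s$ are bounded by $Ce^{-c|z|^2}$. We have

$$P_kw(s)=\int\kappa(s,z)\,w(s+\sqrt\Delta z)\,dz,\qquad P_k^*w(y)=\int\kappa(y-\sqrt\Delta z,z)\,w(y-\sqrt\Delta z)\,dz.$$

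Expand $w$ in the first integral, and $\kappa(\cdot,z)w(\cdot)$ in the second, with a second-order integral remainder. In both cases the zeroth-order term is $w$. Since $\int z\kappa(s,z)\,dz=\sqrt\Delta\,b_k$, the first-order terms are $\Delta\,b_k\cdot\nabla w$ and $-\Delta\operatorname{div}(b_kw)$, respectively.

Taking $w=1$ gives $|T1-1|\le C\Delta$. Minkowski's inequality gives $\|(T-I)w\|\le C\Delta\|w\|_{H^2}$ and $\|Tw\|\le C\|w\|$. Splitting $w$ at frequency $\Delta^{-1/2}$, we obtain $\|(T-I)w\|\le C\|Aw\|$.

Consequently $B=Q-P_k$ satisfies $\|Bw\|\le C\|Aw\|$ and $\|B^*w\|\le C\|Aw\|$. Since $0\le A\le2$, the first part of (12) follows. The Heinz–Kato inequality (Kato 1952) states that these two bounds imply $|\langle v,Bw\rangle|\le C\|A^{1/2}v\|\,\|A^{1/2}w\|$, which is the second part.

For (11), use the identity

$$(Tw)^2(s)=T1(s)\,T(w^2)(s)-\frac12\iint T(s,y)T(s,y')\big(w(y)-w(y')\big)^2dy\,dy'.$$

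The row and column integrals of the kernel are at most $1+C\Delta$, and $T(s,y)\ge c\gamma_{c\Delta}(y-s)$. Integrating over $s$ and applying Plancherel's theorem gives

$$\|Tw\|^2\le(1+C\Delta)\|w\|^2-c\int\big(1-e^{-c\Delta|\xi|^2}\big)|\hat w(\xi)|^2d\xi.$$

This is (11) after adjusting the constants. $\square$

### 4.3. Weights Between the First and Last Violations

The following proposition is the central estimate. By (9), a moment of $M_{FL}$ is controlled by a *wider* Gaussian kernel joining the first violation to the last. That kernel is not bounded pointwise by the true transition kernel. We compare the two in energy instead.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold. Let $0<k_1-k_0\le n$, and let $F$ and $L$ be the first and last violations in $(k_0,k_1]$. For $p\ge2$ and all $i,j\in[k_0,k_1]$,*

$$\|M_{Fj}\|_p+\|M_{iL}\|_p+\|M_{FL}\|_p\le C(1+t_{k_1})^{d+1}.$$

*Proof.* Since $F\ge1$ is a stopping time, the bound for $M_{Fj}$ follows by integrating (9).

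Put $\omega(s)=(1+|s|)^{-d-1}$. We have $\mathbb E(1/\omega(S_{k_1}))\le C(1+t_{k_1})^{d+1}$. By the Cauchy–Schwarz inequality, it suffices to prove for every $p$ that

$$\mathbb E\big(|M_{iL}|^p\omega(S_{k_1})\big)+\mathbb E\big(|M_{FL}|^p\omega(S_{k_1})\big)\le C.\tag{13}$$

**Step 1: Decompose at the first and last violations.** For $k_0<k\le k_1$, let $f_k$ and $v_k$ be the subprobability densities of $S_k$ on $\{F=k\}$ and on $\{F\le k\}$. Define

$$e_k(s)=\mathbb E\big(\omega(S_{k_1})\mathbf 1\{L=k\}\mid S_k=s\big),\qquad u_k(s)=\mathbb E\big(\omega(S_{k_1})\mathbf 1\{L\ge k\}\mid S_k=s\big).$$

The events involving $L$ depend only on dates from $k$ onward. With $v_{k_0}=u_{k_1+1}=0$, the Markov property gives

$$v_k=P_k^*v_{k-1}+f_k,\qquad u_k=P_{k+1}u_{k+1}+e_k.$$

All four functions are nonnegative, bounded and integrable, and $f_k$ and $e_k$ vanish outside $K_k$.

We have $u_k\le P_{k+1}\cdots P_{k_1}\omega\le1$. Since $|P_k^*1-1|\le C\Delta$, it follows that $\int u_k\le C$ and $\int e_k\le\int u_k-\int u_{k+1}+C\Delta$. Therefore

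$$\sum_k\int e_k\le C,\qquad\sum_k\int f_k\le1.\tag{14}$$

By (10) and (14), the first term of (13) equals $\sum_{l>i}\mathbb E(|M_{il}|^pe_l(S_l))\le C$.

For the second term, put $w_k=\sum_{l=k}^{k_1}Q^{l-k}e_l$ and $w_{k_1+1}=0$. By (9),

$$\mathbb E\big(|M_{FL}|^p\omega(S_{k_1})\big)=\sum_{k<l}\mathbb E\big(\mathbf 1\{F=k\}|M_{kl}|^pe_l(S_l)\big)\le C\sum_k\langle f_k,w_k\rangle.\tag{15}$$

**Step 2: Bound the energies of $v$ and $u$.** The two recursions and (11) give

$$\|v_k\|^2\le(1+C\Delta)\|v_{k-1}\|^2-c\,\mathcal E(v_{k-1})+2\langle f_k,v_k\rangle,$$

$$\|u_k\|^2\le(1+C\Delta)\|u_{k+1}\|^2-c\,\mathcal E(u_{k+1})+2\langle e_k,u_k\rangle.$$

By (10), $v_k\le C$ on $K_k$, and we know that $u_k\le1$. By (14), the last terms in these inequalities have bounded sums. There are at most $n$ steps, so Gronwall's inequality bounds $\|v_k\|$ and $\|u_k\|$. Summing the inequalities then gives

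$$\sum_{k_0<k<k_1}\big(\mathcal E(v_k)+\mathcal E(u_{k+1})\big)\le C.\tag{16}$$

**Step 3: Bound the energy of $w$.** Since $w_k=e_k+Qw_{k+1}$, the difference $z_k=w_k-u_k$ satisfies

$$z_k=Qz_{k+1}+(Q-P_{k+1})u_{k+1},\qquad z_{k_1}=0.$$

Expand the square and use (11), (12) and $\mathcal E(Qz)\le\mathcal E(z)$. Young's inequality gives

$$\|z_k\|^2\le(1+C\Delta)\|z_{k+1}\|^2-\tfrac c2\,\mathcal E(z_{k+1})+C\,\mathcal E(u_{k+1}).$$

By (16) and the argument of Step 2, the sum of $\mathcal E(z_{k+1})$ over $k_0<k<k_1$ is bounded. The same is then true of the sum of $\mathcal E(w_{k+1})$.

**Step 4: Sum by parts.** Substituting $f_k=v_k-P_k^*v_{k-1}$ yields

$$\sum_k\langle f_k,w_k\rangle=\sum_k\langle v_k,w_k-P_{k+1}w_{k+1}\rangle=\sum_k\langle v_k,e_k\rangle+\sum_{k<k_1}\langle v_k,(Q-P_{k+1})w_{k+1}\rangle.$$

The first sum on the right equals $\mathbb E(\omega(S_{k_1})\mathbf 1\{F<\infty\})\le1$. The second is bounded by (12), the Cauchy–Schwarz inequality, and Steps 2 and 3. Together with (15), this proves (13). $\square$

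### 4.4. Proof of Theorem 2

Unbiasedness follows from Lemma 1 and Theorem 1. Jensen's inequality gives $\mathbb E|H|^p\le\mathbb E|\widehat H|^p$.

Write $\psi^{ij}=\mathbf 1\{0\le i<F\}\mathbf 1\{L<j\le n\}\varphi^{ij}$, where

$$\varphi^{ij}=\varphi\Big(\Delta\sum_{1\le k\le i}r_k(Y_k)+\Delta\sum_{j\le k\le n}r_k(Y_k),\,Y_n\Big).$$

By Assumption 2, the first differences of $\varphi^{ij}$ in $i$ and in $j$ are at most $\Delta$ in absolute value, and its mixed difference is at most $\Delta^2$. The discrete product rule gives

$$|D_{ij}|\le\pi_i\big(\mathbf 1\{j=n\}+\mathbf 1\{j=L\}+\Delta\big).$$

Thus $|D_{ij}|/(\pi_i\rho_j)$ is at most $1$ for $j=L$, and at most $\sqrt{t_j}$ otherwise. With $\rho_j^0=\mathbf 1\{j=n\}+\Delta t_j^{-1/2}$, we obtain

$$\mathbb E|\widehat H|^p\le C\,\mathbb E\sum_i\pi_i\Big(|M_{iL}|^p+\sum_j\rho_j^0\,t_j^{p/2}|M_{ij}|^p\Big).$$

The weights $\rho_j^0$ are deterministic and sum to at most $3$. The weights $\pi_i$ consist of at most a unit mass at $F$ and deterministic weights that sum to $2$. Lemma 2 bounds $t_j^{p/2}\mathbb E|M_{ij}|^p$. Proposition 1, with $(k_0,k_1)=(0,n)$, bounds the moments of $M_{Fj}$, $M_{iL}$ and $M_{FL}$. This proves the moment bound.

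It remains to compute one weight in linear time. With $\zeta=\Gamma^{-1}R$, formula (7) reads

$$M_{ij}=\sum_{a=1}^d\big(\zeta_a\,\delta(\nabla S_j^a)-\nabla\zeta_a\cdot\nabla S_j^a\big).$$

The vector $T_k=(S_k,\dot S_k,\nabla S_k(\nabla S_k)^T)$ has fixed dimension and is a smooth function of $(T_{k-1},X_k)$. Also, $\zeta$ is a function of $T_j$. By the chain rule, the arrays $\nabla T_k(\nabla T_k)^T$ and $\delta(\nabla T_k)$ are updated from their previous values at a cost depending only on $d$. One forward pass therefore gives $M_{ij}$. The remaining operations also take $O(n)$ time. $\square$

**Remark 1.** The result extends by linearity to knock-in payoffs and to any function of a fixed number of barrier indicators. A product of such indicators is again a barrier indicator, for the intersections of the regions.

## 5. Extension to Regenerative Cycles

We now let the chain run indefinitely, with $F$ its first violation, and consider the cycle cost

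$$\Psi=\Delta\sum_{1\le m<F}r_m(Y_m).$$

Taking $r_m=1$ gives the cycle length minus $\Delta$. If the system restarts at each violation, its long-run average cost is a ratio of expected cycle cost to expected cycle length. It is therefore enough to differentiate expectations of this form.

For each $m$, cut $(0,m]$ at the multiples of $n$ into $\lceil t_m\rceil$ blocks. For a block $B=(k_0,k_1]$, let $\chi_B$ indicate that $B$ contains no violation, and let $F_B$ and $L_B$ be its first and last violations. Define

$$W_B=M_{k_0k_1}-M_{k_0L_B}-M_{F_Bk_1}+M_{F_BL_B},\qquad H_m=r_m(Y_m)\sum_BW_B\prod_{B'\ne B}\chi_{B'}.$$

Once two different blocks contain violations, all later $H_m$ vanish and the run can stop.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold uniformly over all dates and all $\theta\in\Theta$. Let $U_k$ and $r_k$ be Borel, with $|r_k|\le1$. Suppose there is $\epsilon\in(0,1)$ such that, from every date and state and for every $\theta$, a violation occurs within the next $n$ steps with probability at least $\epsilon$. Then $\Delta\sum_{m\ge1}H_m$ is an unbiased single-run estimator of $\frac{d}{d\theta}\mathbb E(\Psi)$. Its $p$th absolute moment is bounded by a constant depending only on $\epsilon$ and the quantities listed in Theorem 2.*

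*Proof.* Lemma 1 applies on any finite horizon. Hence the derivative of $\mathbb E(r_m(Y_m)\mathbf 1\{F>m\})$ is the sum over blocks $B=(k_0,k_1]$ of

$$\mathbb E\Big(r_m(Y_m)\,\chi_B\,\Lambda_{k_0k_1}\prod_{B'\ne B}\chi_{B'}\Big).$$

The factor $r_m(Y_m)\prod_{B'\ne B}\chi_{B'}$ does not depend on dates strictly between $k_0$ and $k_1$. The proof of Theorem 1, applied on $B$ as in Example 1, therefore replaces $\chi_B\Lambda_{k_0k_1}$ by $W_B$. Thus the derivative is $\mathbb E(H_m)$.

Lemma 2 and Proposition 1 give $\|W_B\|_{2p}\le C\big(t_m^{-1/2}+(1+t_m)^{d+1}\big)$. At least $t_m-2$ of the other blocks have full length, so

$$\mathbb P\Big(\prod_{B'\ne B}\chi_{B'}=1\Big)\le(1-\epsilon)^{t_m-2}.$$

By the Cauchy–Schwarz inequality, $\|H_m\|_p\le Ct_m^{-1/2}e^{-ct_m}$, uniformly in $\theta$. This justifies termwise differentiation of the series for $\mathbb E(\Psi)$. It also gives

$$\Big\|\Delta\sum_mH_m\Big\|_p\le C\int_0^\infty t^{-1/2}e^{-ct}\,dt<\infty.\qquad\square$$

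## 6. Comparisons with GLR and Lower Bounds

In this section, we use the simplest model covered by Assumption 1:

$$Y_k=\sqrt{\theta\Delta}\,(X_1+\dots+X_k),\qquad d=1,\qquad\Theta=(1/2,3),\qquad\psi=\prod_{k=1}^n\mathbf 1\{Y_k\in U_k\}.$$

Here $M_{ij}=(N_{ij}^2-1)/(2\theta)$, where $N_{ij}=(X_{i+1}+\dots+X_j)/\sqrt{j-i}$.

### 6.1. The Need to Continue the Run

The push-out LR estimator, which here coincides with GLR, is $\psi\Lambda_{0n}$. By the central limit theorem, $\Lambda_{0n}/\sqrt n$ has a nondegenerate normal limit. The second moment of this estimator therefore has order $n$ whenever $\mathbb E(\psi)$ stays bounded away from zero. Under Assumption 3, its mean is bounded by Theorem 2, so its variance also has order $n$. In that case, (2) reduces the variance by a factor of order at least $n$, at the same order of cost.

This growth cannot be removed while stopping at the first violation. Call an estimator *stopped* if it equals $G_k(Y_1,\dots,Y_k)$ on $\{F=k\}$ and $G_\infty(Y_1,\dots,Y_n)$ on $\{F=\infty\}$. The functions $G_k$ may use auxiliary randomness but may not depend on the sets.

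**Proposition 2.** *Let $\theta=1$. If a stopped estimator is unbiased for all Borel sets $U_1,\dots,U_n$, then its variance is at least $n/8$ for some sets satisfying Assumption 3 with $\eta=1/2$.*

*Proof.* Take $U_k=\mathbb R$ for $k<n$, and $U_n=\mathbb R$ or $U_n=\emptyset$. The estimator is then $G_\infty$ or $G_n$, so both are integrable with mean zero.

For general sets, replacing $U_n$ by $\emptyset$ subtracts $\psi(G_\infty-G_n)$ from the estimator and makes the derivative zero. Hence $\mathbb E(\psi(G_\infty-G_n))=\mathbb E(\psi\Lambda_{0n})$ for all rectangles $U_1\times\dots\times U_n$. Rectangles determine finite signed measures, so $\mathbb E(G_\infty-G_n\mid Y)=\Lambda_{0n}$. It follows that

$$\|G_\infty\|_2+\|G_n\|_2\ge\|\Lambda_{0n}\|_2=\sqrt{n/2}.$$

One of the two initial choices therefore has variance at least $n/8$. $\square$

### 6.2. The Condition at the Starting Point

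**Proposition 3.** *There are constants $c,C>0$ such that, for all large $n$,*

$$c\log\log n\le\sup\Big|\frac{d}{d\theta}\mathbb E(\psi)\Big|\le\sup\|H\|_2\le C\log\log n,$$

*where the suprema are over $\theta\in\Theta$ and all Borel sets $U_1,\dots,U_n$. Thus, without Assumption 3, no unbiased estimator has a uniformly bounded second moment, and $H$ has the optimal worst-case order.*

*Proof.* Let $Z_n=\max_{j\le n}N_{0j}$ and $a_n=\sqrt{2\log\log n}$. By Darling and Erdős (1956), there are constants $c_n\sim a_n$ such that $a_n(Z_n-c_n)$ converges in law to a Gumbel distribution.

For $U_k=(-\infty,c_n\sqrt{t_k}\,]$, we have $\mathbb E(\psi)=\mathbb P(Z_n\le c_n/\sqrt\theta)$. Between $\theta=1$ and $\theta=1+a_n^{-2}$, this probability decreases by an amount that converges to a positive constant. The mean value theorem gives the first inequality. The second follows from unbiasedness.

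For the third, (2) gives

$$|H|\le C\Big(1+\max_jN_{0j}^2+\max_{j>F}N_{Fj}^2\Big),$$

with an empty maximum equal to zero. The Gaussian maximal inequality on dyadic blocks gives

$$\mathbb P\Big(\max_{j\le n}N_{0j}^2>x\Big)\le2(1+\log_2n)\,e^{-x/4}.$$

The same bound holds for the second maximum because $F$ is a stopping time. Integrating these tails completes the proof. $\square$

## 7. Conclusions

For smooth uniformly elliptic chains in diffusive scale, first-passage performances admit unbiased single-run derivative estimators whose moments are bounded uniformly in the monitoring frequency. Apart from a fixed neighborhood of the starting point, the regions need no regularity and no description beyond membership. The construction applies the divergence theorem to transitions between two dates and then lets the first and last violations select the dates.

The moment bounds do not cover degenerate noise, or increments with bounded or parameter-dependent support, such as the demands in the inventory example of Ren, Fu, and L'Ecuyer (2025). We have not tracked how the constants depend on the dimension, and we report no simulation experiments. Theorem 1 needs only the Markov property and the LR formula, so corresponding bounds for jump processes and hypoelliptic models are natural next questions.
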